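\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bfseries On the limit of overrelaxation in the Sinkhorn algorithm\\ for kernels close to rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a positive kernel with Birkhoff contraction ratio $\Lambda$, the overrelaxed Sinkhorn algorithm is known to converge globally if $0<\omega<2/(1+\Lambda)$. We show that $\Lambda$ can be replaced by a constant times $\Lambda^4$, which enlarges the range when $\Lambda$ is small. Periodic orbits for matrices of one fixed size, with uniform marginals, show that the exponent four is optimal.
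\end{abstract}

\section{Introduction and statement of result}

Entropic optimal transport between finite sets reduces to a matrix scaling problem. Let $K\in\R_+^{m\times n}$, and let $a\in\R^m_+$ and $b\in\R_+^n$ be probability vectors, where $\R_+=(0,\infty)$. One seeks positive vectors with $u\circ Kv=a$ and $v\circ K^\tr u=b$. The solution $(u^*,v^*)$ is unique up to scaling. It is the fixed point of the relaxed Sinkhorn iteration~\cite{Thibault,Peyre}
\begin{equation}\label{eq:method}
u_{\ell+1}=u_\ell^{1-\omega}\circ\Big(\frac{a}{Kv_\ell}\Big)^{\omega},\qquad
v_{\ell+1}=v_\ell^{1-\omega}\circ\Big(\frac{b}{K^\tr u_{\ell+1}}\Big)^{\omega},
\end{equation}
in which $\circ$, quotients and powers act componentwise. We always regard $u_\ell$ and $v_\ell$ up to positive factors, and call the method \emph{globally convergent} if it converges to $(u^*,v^*)$ from every positive starting point. The distance of $K$ from rank one is measured by
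\[
\Delta(K)=\log\max_{i,j,k,l}\frac{K_{ik}K_{jl}}{K_{jk}K_{il}},\qquad\text{or by}\qquad \Lambda(K)=\tanh\frac{\Delta(K)}4,
\]
the Birkhoff contraction ratio. The following is known.

\begin{theorem}[{\cite[Proposition~2]{Thibault}, \cite[Theorems~1 and~3]{LRSU}}]\label{thm:known}
For $0<\omega<2$, the iteration~\eqref{eq:method} converges exponentially fast from all points of a neighborhood of $(u^*,v^*)$. For $0<\omega<2/(1+\Lambda(K))$ it does so from every starting point.
\end{theorem}

The global statement is due to Lehmann, von Renesse, Sambale and Uschmajew~\cite{LRSU}, and was extended to operator scaling in~\cite{SU}. We know of no larger published a priori range for a constant parameter. Thibault et al.~\cite{Thibault} remark that~\eqref{eq:method} can fail to converge, and they therefore adapt $\omega$ during the iteration.

In this note we ask how much of the gap between $2/(1+\Lambda)$ and $2$ is really lost. For $0<\Lambda<1$, let $\omega^*(\Lambda)$ be the largest number in $(0,2]$ such that~\eqref{eq:method} is globally convergent for all $0<\omega<\omega^*(\Lambda)$ and all problems $(K,a,b)$, of any size, with $\Lambda(K)\le\Lambda$. Theorem~\ref{thm:known} gives $2-\omega^*(\Lambda)\le2\Lambda$, and leaves open whether $\omega^*(\Lambda)=2$ for small $\Lambda$.

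In Theorem~\ref{thm:conv} we prove global convergence for
\[
0<\omega<\frac{2}{1+2\Delta(K)^4}.
\]
In Theorem~\ref{thm:cycle} we construct, for every $\omega<2$ sufficiently close to two, a periodic orbit for a matrix with $\Delta(K)=O((2-\omega)^{1/4})$. The two results determine the order of the gap.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that
\[
c\,\Lambda^4\le 2-\omega^*(\Lambda)\le C\,\Lambda^4\qquad\text{for all }0<\Lambda<1.
\]
The lower bound remains true if only uniform marginals and symmetric matrices of one suitable fixed size are admitted.
\end{theorem}

Thus no positive bound on $\Lambda(K)$ alone makes the whole interval $(0,2)$ safe, but the unsafe part is much shorter than Theorem~\ref{thm:known} suggests. The result concerns kernels close to rank one. Our explicit range is larger than the known one for $0<\Delta(K)\le0.49$, and adds nothing for $\Delta(K)\ge1/2$. The additional parameters are safe, but they are not faster than $\omega=1$. We do not compute the constant $c$ or the size of the matrices, and we do not claim that the periodic orbits are attracting.

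The range $2/(1+\Lambda)$ is the best that contractivity of the two half steps can give; see Section~\ref{sec:illustration}. We use in addition that these steps involve a matrix and its own transpose. This yields one identity between time averages for every odd time lag. The identity for lag one is an averaged form of the Lyapunov identity in~\cite[Lemma~1]{Thibault}. It balances a dissipation of order $2-\omega$ against terms of order $\Lambda^2$. Our main observation is that a combination with the lags three and five cancels everything below order $\Lambda^4$. The same combination then serves as the solvability condition for the periodic orbits.

The cancellation is similar in spirit to the modified energies for alternating mirror descent in~\cite{WTP,KWW}. Building a cycle from a rotational symmetry is also a known idea. It was used for the heavy-ball method in~\cite{GTD}, and by Ma for Bregman Douglas--Rachford scaling; see~\cite{Lemley} for an account and for further cycles of that method.

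Section~\ref{sec:averages} derives the identities, Section~\ref{sec:main} contains the two main proofs, and Section~\ref{sec:illustration} gives some examples.

\section{Formulation in terms of time averages}\label{sec:averages}

We work in $\R^m/\R\ones$ and $\R^n/\R\ones$, which are the compositional data spaces of~\cite{LRSU} in logarithmic coordinates. The Hilbert norm is $\|x\|=\max_ix_i-\min_ix_i$. Its dual norm, on vectors with sum zero, is $\|y\|_*=\frac12\|y\|_1$. We write $\Delta=\Delta(K)$ and $\Lambda=\Lambda(K)\le\Delta/4$. The definition of $\Delta$ and the Birkhoff--Hopf theorem~\cite{EN} give
\begin{equation}\label{eq:BH}
\|\log Ke^x-\log Ke^{x'}\|\le\min\big(\Delta,\ \Lambda\|x-x'\|\big),
\end{equation}
and likewise for $K^\tr$. For $1<\omega<2$ we define $\gamma\in(0,1)$ by
\[
\omega=\frac2{1+\gamma}.
\]
Put $z_{2\ell}=\log u_\ell$ and $z_{2\ell+1}=\log v_\ell$, and call these row and column variables, respectively. Then~\eqref{eq:method} is the linear recurrence
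\begin{equation}\label{eq:rec}
\tfrac{1+\gamma}2\,z_{k+1}+\tfrac{1-\gamma}2\,z_{k-1}=-f_k
\end{equation}
together with the feedback law
\begin{equation}\label{eq:feedback}
f_k=\begin{cases}\log(Ke^{z_k}/a)&\text{if $z_k$ is a column variable,}\\ \log(K^\tr e^{z_k}/b)&\text{if $z_k$ is a row variable.}\end{cases}
\end{equation}

On the space of row variables define
\[
L(x)=\log\ip a{e^x}-\ip ax,\qquad p(x)=\frac{a\circ e^x}{\ip a{e^x}},\qquad \Psi(x)=\frac{L(x)-L(-x)}2 .
\]
On the space of column variables we use the same symbols, with $b$ in place of $a$. We have $\nabla L=p-a$, and the higher derivatives of $L$ at $x$ are the joint cumulants under $p(x)$. Each of them is therefore bounded by an absolute constant. For arguments of norm at most one,
\begin{equation}\label{eq:cumulants}
|D^2L[y_1,y_2]|\le\tfrac14,\qquad|D^3L[y_1,y_2,y_3]|\le\tfrac14,\qquad|D^4L[y,y,y,y]|\le\tfrac18 .
\end{equation}
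Indeed, such an argument has variance $V\le\frac14$ and differs from its mean by at most one, and its fourth cumulant lies between $-2V^2$ and $V-3V^2$. The bounds~\eqref{eq:cumulants} also hold for $\Psi$. Pinsker's inequality reads
\begin{equation}\label{eq:pinsker}
L(x')-L(x)-\ip{\nabla L(x)}{x'-x}=\mathrm{KL}\big(p(x)\,|\,p(x')\big)\ge2\|p(x)-p(x')\|_*^2 .
\end{equation}

By a \emph{stationary solution} of~\eqref{eq:rec} we mean a bounded random sequence $(z_k,f_k)_{k\in\mathbb Z}$ that satisfies~\eqref{eq:rec} and whose law is invariant under $k\mapsto k+1$. Here $z_k$ alternates between the two spaces, and the space containing $z_0$ is itself random. For a stationary solution and odd $j$ we set
\[
J_j=\E\big[L(z_0+f_j)-L(z_0+f_{-j})\big],\qquad J=J_1-\tfrac18(J_3+J_5).
\]

\begin{lemma}\label{lem:reciprocity}
If a stationary solution of~\eqref{eq:rec} satisfies~\eqref{eq:feedback}, then $J_j=0$ for all odd $j$.
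\end{lemma}

\begin{proof}
Let $q_k=e^{z_k}/\ip\ones{e^{z_k}}$, and let $K_l\in\{K,K^\tr\}$ be the matrix that occurs in $f_l$. For odd $k-l$ put $\Gamma_{k,l}=\log\ip{q_k}{K_lq_l}$. By the definition of $L$, the difference $L(z_k+f_l)-\Gamma_{k,l}$ is a continuous function of $z_k$ plus a continuous function of $z_l$. Stationarity therefore gives
\begin{equation}\label{eq:Gamma}
J_j=\E[\Gamma_{0,j}-\Gamma_{0,-j}]=\E[\Gamma_{0,j}-\Gamma_{j,0}].
\end{equation}
Since $K_0=K_j^\tr$, we have $\Gamma_{0,j}=\Gamma_{j,0}$.
\end{proof}

We now compute $J$ from the recurrence alone. Let
\[
\xi_k=\tfrac12(z_{k-1}-z_{k+1}),\qquad d_k=\xi_{k-1}+\xi_{k+1}=\tfrac12(z_{k-2}-z_{k+2}),\qquad\sigma_k=d_{k-1}+d_{k+1}.
\]
In the applications, $d_k$ will be of first order in $\Delta$ and $\sigma_k$ of second order. The recurrence~\eqref{eq:rec} says that $z_{k-1}+f_k=(1+\gamma)\xi_k$, or equivalently $z_{k+1}+f_k=-(1-\gamma)\xi_k$. Hence
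\begin{align}
f_{k+1}-f_{k-1}&=(1+\gamma)\xi_{k+1}+(1-\gamma)\xi_{k-1},\label{eq:f1}\\
f_{k+2}-f_{k-2}&=\sigma_k+\gamma(d_{k+1}-d_{k-1}).\label{eq:f2}
\end{align}
We write $r^\pm=z_{\pm1}+f_0$, so that $r^-=(1+\gamma)\xi_0$ and $r^+=-(1-\gamma)\xi_0$. We also write $G_k=\nabla\Psi(\xi_k)$. As $\nabla\Psi$ is even,
\begin{equation}\label{eq:G}
G_{\pm2}=\nabla\Psi(\xi_0-d_{\pm1}).
\end{equation}
Finally, we introduce the dissipation and two remainders,
\begin{align*}
\DD&=L(r^-)-L(\xi_0)+L(-\xi_0)-L(r^+),\\
Q(x)&=\frac12\int_0^1t(1-t)\,D^3\Psi(\xi_0-tx)[x,x,x]\,dt,\\
\rho(x)&=\sum_\pm\big(L(r^\pm+x)-L(r^\pm)-\ip{\nabla L(r^\pm)}x\big).
\end{align*}

\begin{lemma}\label{lem:balance}
Every stationary solution of~\eqref{eq:rec} satisfies $J=\E[\DD-R_1-R_2-R_3-R_4-R_5]$, where
\begin{align*}
R_1&=\tfrac12\big(Q(d_1)+Q(d_{-1})\big),\\
R_2&=\tfrac14\ip{G_2-2G_0+G_{-2}}{\sigma_0},\\
R_3&=\tfrac18\big(\rho(f_4-f_0)-\rho(f_{-4}-f_0)\big),\\
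R_4&=\tfrac18\ip{p(r^-)-p(\xi_0)+p(r^+)-p(-\xi_0)}{f_4-f_{-4}},\\
R_5&=\tfrac\gamma4\big(\ip{G_{-2}-G_0}{d_1}-\ip{G_2-G_0}{d_{-1}}\big).
\end{align*}
\end{lemma}

\begin{proof}
By stationarity, $J_1=\E[L(r^-)-L(r^+)]=\E[\DD+2\Psi(\xi_0)]$. Since $\Psi$ is odd, the trapezoidal rule with integral remainder gives
\[
\Psi(\xi_0)+\Psi(\xi_{\pm2})=\Psi(\xi_0)-\Psi(\xi_0-d_{\pm1})=\tfrac12\ip{G_0+G_{\pm2}}{d_{\pm1}}-Q(d_{\pm1}).
\]
We add these two equations, take expectations, and use
\begin{equation}\label{eq:shift}
\E\ip{G_{\pm2}}{d_{\pm1}}=\E\ip{G_0}{d_{\mp1}}.
\end{equation}
The result is $4\,\E\Psi(\xi_0)=\E[\ip{G_0}{\sigma_0}-2R_1]$, and so
\begin{equation}\label{eq:J1}
J_1=\E\big[\DD+\tfrac12\ip{G_0}{\sigma_0}-R_1\big].
\end{equation}
Stationarity also gives $J_3+J_5=\E\sum_\pm\big(L(z_{\pm1}+f_4)-L(z_{\pm1}+f_{-4})\big)$. Expanding at $r^\pm$ and using $2G_0=\nabla L(\xi_0)+\nabla L(-\xi_0)$, we obtain
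\[
\tfrac18(J_3+J_5)=\E\big[\tfrac14\ip{G_0}{f_4-f_{-4}}+R_3+R_4\big].
\]
By stationarity, \eqref{eq:f2} and~\eqref{eq:shift},
\[
\tfrac14\E\ip{G_0}{f_4-f_{-4}}=\tfrac14\E\ip{G_2+G_{-2}}{f_2-f_{-2}}=\E\big[\tfrac12\ip{G_0}{\sigma_0}+R_2+R_5\big].
\]
On subtracting $\frac18(J_3+J_5)$ from~\eqref{eq:J1}, the second order term $\frac12\ip{G_0}{\sigma_0}$ cancels.
\end{proof}

\section{Main results}\label{sec:main}

We first show that the dissipation outweighs the five remainders when $\gamma>2\Delta^4$.

\begin{theorem}\label{thm:conv}
Let $K$ be a positive matrix and let $a,b$ be positive probability vectors. For $0<\omega<2/(1+2\Delta(K)^4)$, the iteration~\eqref{eq:method} is globally convergent, and every orbit converges exponentially fast.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:known} covers $\omega<2/(1+\Lambda)$. We may therefore assume that
\begin{equation}\label{eq:regime}
2\Delta^4<\gamma\le\Lambda\le\Delta/4,\qquad\text{and hence}\qquad\Delta<\tfrac12 .
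\end{equation}
Every orbit is bounded, because the $f_k$ are bounded by~\eqref{eq:BH} and $|1-\omega|<1$. If the fixed point is a limit point of an orbit, that orbit converges exponentially fast by Theorem~\ref{thm:known}. Suppose that for some orbit it is not a limit point.

The half step $(z_{k-1},z_k)\mapsto(z_k,z_{k+1})$ is a homeomorphism of the disjoint union of the two product spaces. The limit points of the orbit form a nonempty compact invariant set. By the Krylov--Bogolyubov theorem~\cite{Walters}, this set carries an invariant probability measure. We obtain a stationary solution of~\eqref{eq:rec} and~\eqref{eq:feedback} that avoids the fixed point. We will show that $\xi_0=0$ almost surely. Then $z_{k+1}=z_{k-1}$ for all $k$, which is a contradiction.

\medskip\noindent\emph{Step 1: the dissipation.}
Write $[x]_2$ and $[x]_\infty$ for the $L^2$ and $L^\infty$ norms of the random variable $\|x\|$, or of $\|x\|_*$ if $x$ is a dual vector. Put $\delta=[d_0]_2$ and
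\[
T_0=[p(\xi_0)-p(r^+)]_2,\qquad T_1=[p(r^-)-p(\xi_0)]_2,\qquad T_2=[p(r^+)-p(-\xi_0)]_2 .
\]
Applying~\eqref{eq:pinsker} at $x=\xi_0$ and at $x=r^+$ gives
\[
\E\DD\ge\gamma\,\E\ip{p(\xi_0)-p(r^+)}{\xi_0}+2T_1^2+2T_2^2 .
\]
We have $\xi_0-r^+=(2-\gamma)\xi_0$, and~\eqref{eq:pinsker} implies $\ip{p(x)-p(x')}{x-x'}\ge4\|p(x)-p(x')\|_*^2$. Therefore
\begin{equation}\label{eq:diss}
\E\DD\ge2\gamma T_0^2+2T_1^2+2T_2^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the increments.}
We claim that
\begin{equation}\label{eq:TV}
\|f_1-f_{-1}\|\le e^\Delta\Delta\,t,\qquad\text{where }t=\|p(r^+)-p(r^-)\|_* .
\end{equation}
By symmetry we may assume that $z_0=\log u$ is a row variable. The matrix $\widehat K=\diag(u)K\diag(1/K^\tr u)$ is column stochastic and has $\Delta(\widehat K)=\Delta$. With $p^\pm=p(r^\pm)$ we have, modulo constants,
\[
f_1-f_{-1}=\log\big(\widehat Kp^+/\widehat Kp^-\big).
\]
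For $t>0$ write $p^+-p^-=t(y^+-y^-)$, where $y^\pm$ are probability vectors with $ty^\pm\le p^\pm$. The images of two probability vectors under $\widehat K$ are probability vectors at Hilbert distance at most $\Delta$. Thus $\beta=\widehat Ky^+/\widehat Ky^-$ satisfies $\min\beta\le1\le\max\beta\le e^\Delta\min\beta$, and the entries of $\zeta=t\widehat Ky^-/\widehat Kp^-$ lie in $[0,\min(1,e^\Delta t)]$. By concavity of the logarithm,
\[
\log\frac{(\widehat Kp^+)_i}{(\widehat Kp^-)_i}=\log(1-\zeta_i+\zeta_i\beta_i)\ge\zeta_i\log\beta_i\ge e^\Delta t\log\min\beta .
\]
Exchanging $+$ and $-$ bounds the left side from above by $e^\Delta t\log\max\beta$. This proves~\eqref{eq:TV}.

In either norm $[\cdot]$, stationarity and~\eqref{eq:f1} give $2\gamma[\xi_0]\le[f_1-f_{-1}]$. Since $(1+\gamma)d_0=f_1-f_{-1}+2\gamma\xi_{-1}$, it follows that $(1+\gamma)[d_0]\le2[f_1-f_{-1}]$. From~\eqref{eq:BH} and~\eqref{eq:TV} we get
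\begin{equation}\label{eq:d}
[d_0]_\infty\le2\Delta,\qquad\delta\le\frac{2e^\Delta\Delta}{1+\gamma}(T_0+T_1).
\end{equation}
Moreover $z_2-z_{-2}=-2d_0$. Hence~\eqref{eq:BH}, \eqref{eq:f2} and~\eqref{eq:regime} yield
\begin{equation}\label{eq:sigma}
[f_2-f_{-2}]_2\le2\Lambda\delta\le\tfrac12\Delta\delta,\qquad[\sigma_0]_2\le2\Lambda\delta+2\gamma\delta\le\Delta\delta .
\end{equation}

\medskip\noindent\emph{Step 3: the remainders.}
By~\eqref{eq:cumulants}, $Q(x)$ differs from $\frac1{12}D^3\Psi(\xi_0)[x,x,x]$ by at most $\frac1{192}\|x\|^4$. We factor the sum of the two cubic terms in $R_1$, using $d_1+d_{-1}=\sigma_0$. For $R_2$ and $R_5$ we apply Taylor's formula to~\eqref{eq:G}. This gives
\begin{align*}
|R_1|&\le\tfrac1{96}\|\sigma_0\|\big(\|d_1\|^2+\|d_1\|\|d_{-1}\|+\|d_{-1}\|^2\big)+\tfrac1{384}\big(\|d_1\|^4+\|d_{-1}\|^4\big),\\
|R_2|&\le\tfrac1{16}\|\sigma_0\|^2+\tfrac1{32}\|\sigma_0\|\big(\|d_1\|^2+\|d_{-1}\|^2\big),\\
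|R_5|&\le\tfrac\gamma8\|d_1\|\|d_{-1}\|.
\end{align*}
Also $0\le\rho(x)\le\frac14\|x\|^2$. By~\eqref{eq:d}, \eqref{eq:sigma} and the Cauchy--Schwarz inequality,
\begin{gather*}
\E R_1\le\big(\tfrac1{16}+\tfrac1{48}\big)\Delta^2\delta^2,\qquad
\E R_2\le\big(\tfrac1{16}+\tfrac18\big)\Delta^2\delta^2,\qquad
\E R_3\le\tfrac1{128}\Delta^2\delta^2,\\
\E R_4\le\tfrac18(T_1+T_2)\Delta\delta\le T_1^2+T_2^2+\tfrac1{128}\Delta^2\delta^2,\qquad
\E R_5\le\tfrac\gamma8\delta^2 .
\end{gather*}
The coefficients of $\Delta^2\delta^2$ add up to $55/192<0.29$. Since $J=0$ by Lemma~\ref{lem:reciprocity}, Lemma~\ref{lem:balance} and~\eqref{eq:diss} imply
\[
S:=2\gamma T_0^2+T_1^2\le\big(0.29\,\Delta^2+\tfrac\gamma8\big)\delta^2 .
\]
On the other hand, $(T_0+T_1)^2\le\frac{1+2\gamma}{2\gamma}S\le\frac{(1+\gamma)^2}{2\gamma}S$. So~\eqref{eq:d} gives $\delta^2\le2e^{2\Delta}\Delta^2S/\gamma$. With~\eqref{eq:regime} we arrive at
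\[
S\le e^{2\Delta}\Big(0.58\,\frac{\Delta^4}\gamma+\frac{\Delta^2}4\Big)S\le e\,\big(0.29+\tfrac1{16}\big)S\le0.96\,S .
\]
Thus $T_0=0$. As $p$ is injective on the quotient space, $\xi_0=r^+=-(1-\gamma)\xi_0$, that is, $\xi_0=0$ almost surely.
\end{proof}

Next we show that the fourth order terms in Lemma~\ref{lem:balance} can exactly offset the dissipation.

\begin{theorem}\label{thm:cycle}
There are absolute constants $n_0\in\mathbb N$ and $C_0,\gamma_0>0$ with the following property. For every $0<\gamma\le\gamma_0$ there is a symmetric matrix $K\in\R_+^{n_0\times n_0}$ of rank at most five with
\[
\Delta(K)\le C_0\gamma^{1/4},
\]
for which the iteration~\eqref{eq:method} with $\omega=2/(1+\gamma)$ and $a=b=\ones/n_0$ has a periodic orbit. On this orbit $\|\log u_{\ell+1}-\log u_\ell\|\ge7$ for all $\ell$.
\end{theorem}

The orbit will be a wave on two discrete circles that advances by slightly more than a quarter turn in each half step. We first prescribe the wave and then find a matrix that produces it. The difficulty is to make this matrix symmetric.

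\begin{proof}
Let $M$ be a large odd integer, and put $n_0=2M$ and $\epsilon=M^{-1/2}$. All constants in $O(\cdot)$ below are absolute, and $M$ is fixed large enough in terms of them. The multiples $N$ of $M$ with $N\equiv3\pmod4$ form an arithmetic progression. For all sufficiently small $\gamma$ we can therefore choose such an $N$ with
\[
\lambda:=\frac\pi{2N},\qquad\mu:=\frac\gamma{\lambda^4}\in[1,2].
\]
Note that $\lambda\le2/M$. Let $\T_N=\frac{2\pi}N\mathbb Z/2\pi\mathbb Z$, which contains $\T_M$. The angle $\tau=\frac\pi2+\lambda=\frac{2\pi}N\cdot\frac{N+1}4$ belongs to $\T_N$, and $4\tau=4\lambda$ in $\T_N$. Rows and columns are both indexed by $(s,\theta)\in\{1,2\}\times\T_M$, and we identify the two spaces.

For a function $F=\sum_{|\nu|<N/2}\hat F(\nu)e^{i\nu\theta}$ on $\T_N$ put
\[
|F|_j=\sum_{|\nu|<N/2}(1+|\nu|)^j|\hat F(\nu)|,\qquad j=1,2.
\]
For pairs $(F_s)_{s=1,2}$ we take the maximum over $s$. These norms are submultiplicative, and $|F(\theta+4\tau)-F(\theta)|\le4\lambda|F|_1$.

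\medskip\noindent\emph{Step 1: a linear system.}
For $B\in\R^2$ consider on $\{1,2\}\times\R/2\pi\mathbb Z$ the functions
\[
h_s(\theta)=s\cos\theta+\cos2\theta+B_s\sin2\theta,\qquad X=s\sin\theta,\qquad\chi=2B_s\cos2\theta-2\sin2\theta .
\]
A prime denotes $d/d\theta$. Let $\av$ and $\Cov$ refer to the probability density proportional to $e^X$ on these two circles. With the modified Bessel functions $I_\nu$ and $\mathcal N=I_0(1)+I_0(2)$ we have
\[
\av X=\frac1{\mathcal N}\sum_ssI_1(s)>0,\qquad\av\chi=-\frac2{\mathcal N}\sum_sB_sI_2(s),\qquad\av[X\chi]=-\frac2{\mathcal N}\sum_sB_s\,sI_2'(s).
\]
The power series of $I_2$ has nonnegative coefficients and is not a monomial, so $sI_2'(s)/I_2(s)$ is strictly increasing. The last two linear forms in $B$ are thus independent. It follows that the affine map
\[
\mathcal A(B)=\big(\av\chi,\ \ \mu\,\av X+\Cov(X,\chi)+12\,\av\chi\big)
\]
has an invertible linear part $A$, which depends on no parameter. Its zero $B^*$ is $O(1)$. Our unknowns are $B$ and a real function $\varphi$ on $\{1,2\}\times\T_N$. They range over the compact convex set
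\[
\mathcal X=\{(\varphi,B):\ |\varphi|_1\le\epsilon,\ \|B-B^*\|_2\le1\}.
\]
All estimates below are uniform on $\mathcal X$.

\medskip\noindent\emph{Step 2: the wave.}
Given $(\varphi,B)\in\mathcal X$, put $F=\lambda(h+\varphi)$ and define real functions $Z_s$ on $\T_N$ by
\[
(\cos\nu\tau+i\gamma\sin\nu\tau)\,\hat Z_s(\nu)=-\hat F_s(\nu),\qquad|\nu|<N/2 .
\]
Here $|\nu\lambda|<\pi/4$, and $|\cos\nu\tau|$ equals $\cos\nu\lambda$ for even $\nu$ and $|\sin\nu\lambda|$ for odd $\nu$. Hence $|\cos\nu\tau|\ge\lambda(1+|\nu|)/3$, and the contribution of $\varphi$ to $Z$ has norm $|\cdot|_2$ at most $3\epsilon$. The frequencies $\pm2$ of $h$ contribute $O(\lambda)$. At $\nu=\pm1$ the multiplier is $-\lambda+O(\lambda^3)$. Therefore
\begin{equation}\label{eq:Z}
|Z_s-s\cos\theta|_2=O(\epsilon).
\end{equation}
Let $t$ be uniformly distributed on $\T_N$. Then
\begin{equation}\label{eq:wave}
z_k(s,\theta)=Z_s(\theta+t+k\tau),\qquad f_k(s,\theta)=F_s(\theta+t+k\tau),\qquad\theta\in\T_M,
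\end{equation}
is a stationary solution of~\eqref{eq:rec}. Its value of $J$ depends continuously on $(\varphi,B)$.

\medskip\noindent\emph{Step 3: evaluation of $J$.}
In the following formulas the functions on the right are evaluated at $(s,\theta+t)$. From~\eqref{eq:Z} and $4\tau=4\lambda$ we obtain
\[
\xi_0=X+O(\epsilon),\qquad d_{\pm1}=\mp2\lambda\big(X'+O(\epsilon)\big),\qquad f_{\pm4}-f_0=\pm4\lambda^2\big(h'+O(\epsilon)\big).
\]
Since $h'(\cdot-\pi)=X+\chi$, equation~\eqref{eq:f2} gives in the same way
\[
\sigma_0=f_2-f_{-2}+O(\gamma\lambda)=4\lambda^2\big(X+\chi+O(\epsilon)\big).
\]
Thus $R_4$ and $R_5$ are $O(\gamma\lambda^2)$. Also $R_3=O(\epsilon\lambda^4)$, because $\rho$ is a bounded quadratic form up to a cubic error. Write $d=d_1$, so that $d_{-1}=-d+\sigma_0$. Taylor's formula, with all derivatives taken at $\xi_0$, yields
\begin{align*}
\DD&=\gamma\ip{p(\xi_0)-p(-\xi_0)}{\xi_0}+O(\gamma^2),\\
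R_1&=\tfrac18D^3\Psi[d,d,\sigma_0]-\tfrac1{24}D^4\Psi[d,d,d,d]+O(\lambda^5),\\
R_2&=\tfrac14D^3\Psi[d,d,\sigma_0]-\tfrac14D^2\Psi[\sigma_0,\sigma_0]+O(\lambda^5).
\end{align*}
We insert the leading terms of $\xi_0$, $d$ and $\sigma_0$, and replace averages over $t+\T_M$ by integrals. The total error is $O(\epsilon\lambda^4)$.

The shift $\theta\mapsto\theta+\pi$ changes the signs of $X$ and $X'$ and preserves $\chi$. It converts the cumulants at $-X$ into cumulants at $X$. Using also $\av X'=0$, we find, up to errors $O(\epsilon\lambda^4)$,
\begin{align*}
\DD&=2\mu\lambda^4\,\av X,&D^2\Psi[\sigma_0,\sigma_0]&=32\lambda^4\Cov(X,\chi),\\
D^4\Psi[d,d,d,d]&=0,&D^3\Psi[d,d,\sigma_0]&=16\lambda^4\Cov(X'^2,\chi).
\end{align*}
Lemma~\ref{lem:balance} now gives
\[
J/\lambda^4=2\mu\,\av X+8\Cov(X,\chi)-6\Cov(X'^2,\chi)+O(\epsilon).
\]
We have $(e^X)''=(X'^2-X)e^X$ and $\chi''=-4\chi$. Integration by parts shows that $\Cov(X'^2,\chi)=\Cov(X,\chi)-4\,\av\chi$. Consequently,
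\begin{equation}\label{eq:Jvalue}
\frac J{2\lambda^4}=\mu\,\av X+\Cov(X,\chi)+12\,\av\chi+O(\epsilon).
\end{equation}

\medskip\noindent\emph{Step 4: the matrix.}
Let $c_s(0)=1$, $c_s(\pm1)=s/2$ and $c_s(\pm2)=(1\mp iB_s)/2$ be the Fourier coefficients of $1+h_s$. For $|\nu|\le2$ and $t\in\T_N$ put
\[
w_\nu(t)=\frac1{2M}\sum_{s=1,2}\ \sum_{\theta\in\T_M}\overline{c_s(\nu)}\,e^{-i\nu(\theta+t)}e^{Z_s(\theta+t)},
\]
and let $W_\nu$ be the mean of $w_\nu$ over $\T_N$. By~\eqref{eq:Z},
\begin{equation}\label{eq:W}
W_\nu=\tfrac12\sum_s\overline{c_s(\nu)}\,I_\nu(s)+O(\epsilon).
\end{equation}
In particular, the real parts of the $W_\nu$ are bounded below by a positive absolute constant. Averaging over $\T_M$ retains only the frequencies divisible by $M$. Since $|e^Z|_2=O(1)$, this implies
\begin{equation}\label{eq:w}
|w_\nu-W_\nu|_1=O(1/M).
\end{equation}
Define
\begin{align*}
K_{(s,\theta),(s',\theta')}&=1+\lambda\sum_{\nu=\pm1,\pm2}\frac{W_0}{W_\nu}\,c_s(\nu)\overline{c_{s'}(\nu)}\,e^{i\nu(\theta-\theta')},\\
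g_s(t)&=1+\lambda\sum_{\nu=\pm1,\pm2}\frac{W_0\,w_\nu(t)}{W_\nu\,w_0(t)}\,c_s(\nu)e^{i\nu t}.
\end{align*}
Both are real, since the terms for $\nu$ and $-\nu$ are conjugate. The matrix has rank at most five and entries $1+O(\lambda)$. So it is positive, and $\Delta(K)=O(\lambda)=O(\gamma^{1/4})$. As $w_\nu$ is invariant under shifts by $\T_M$, we have for all $t\in\T_N$
\begin{equation}\label{eq:Kg}
\frac1{2M}\sum_{s',\theta'}K_{(s,\theta),(s',\theta')}\,e^{Z_{s'}(\theta'+t)}=w_0(t)\,g_s(\theta+t).
\end{equation}

Consider the continuous map on $\mathcal X$ given by
\[
\varphi^+=\lambda^{-1}\log g-h,\qquad B^+=B-A^{-1}\Big(-\frac8{\mathcal N}\im W_2,\ \frac J{2\lambda^4}\Big).
\]
By~\eqref{eq:w} and submultiplicativity, $|g-1-\lambda h|_1=O(\lambda/M)$. Hence $|\varphi^+|_1=O(1/M+\lambda)=O(\epsilon^2)$. By~\eqref{eq:W} and~\eqref{eq:Jvalue}, the vector to which $A^{-1}$ is applied equals $\mathcal A(B)+O(\epsilon)$. Hence $B^+=B^*+O(\epsilon)$. For large $M$ the map sends $\mathcal X$ into itself, and Brouwer's theorem provides a fixed point. At this point
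\[
F=\log g,\qquad\im W_2=0,\qquad J=0 .
\]
The first equation and~\eqref{eq:Kg} show that $f_k=\log Ke^{z_k}$ modulo constants, for all $k$.

\medskip\noindent\emph{Step 5: symmetry.}
Since $W_2$ is real, only the terms $\nu=\pm1$ contribute to $K-K^\tr$, and
\[
(K-K^\tr)_{(s,\theta),(s',\theta')}=\kappa\,ss'\sin(\theta-\theta'),\qquad\kappa=-\lambda\im(W_0/W_1).
\]
The derivation of~\eqref{eq:Gamma} used no relation between the matrices of the two half steps. So that formula applies here, with $\Gamma_{k,l}=\log\ip{q_k}{Kq_l}$ and $q_k=p(z_k)$. By~\eqref{eq:Z},
\[
\sum_{s,\theta}q_k(s,\theta)\,se^{i\theta}=(\av X)\,e^{-i(t+k\tau)}+O(\epsilon).
\]
For $j=1,3,5$ this gives
\[
\ip{q_0}{Kq_j}-\ip{q_j}{Kq_0}=\kappa\big((\av X)^2\sin(j\pi/2)+O(\epsilon)\big).
\]
Both terms on the left are $1+O(\lambda)$. By the mean value theorem, the same formula holds for the difference of their logarithms, and thus for $J_j$. It follows that
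\[
0=J=\kappa\big((\av X)^2+O(\epsilon)\big).
\]
For large $M$ this forces $\kappa=0$, so $K=K^\tr$.

The marginals are uniform, so~\eqref{eq:wave} now satisfies~\eqref{eq:feedback} for every fixed $t$. It is therefore an orbit of~\eqref{eq:method}, and it is periodic because $z_{k+N}=z_k$. Finally, $\|z_{k+1}-z_{k-1}\|=2\|\xi_k\|=8+O(\epsilon)\ge7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Lambda(K)\le\Lambda\le\frac12$, then $\Delta(K)\le4.4\,\Lambda$, and Theorem~\ref{thm:conv} gives $2-\omega^*(\Lambda)\le4(4.4\,\Lambda)^4$. For $\Lambda>\frac12$, Theorem~\ref{thm:known} gives $2-\omega^*(\Lambda)\le1\le16\Lambda^4$.

For the lower bound let $c=\min(1,\gamma_0,(4/C_0)^4)$, and apply Theorem~\ref{thm:cycle} with $\gamma=c\Lambda^4$. The resulting matrix has $\Lambda(K)\le\Delta(K)/4\le\Lambda$. Hence $\omega^*(\Lambda)\le2/(1+\gamma)\le2-\gamma$.
\end{proof}

\section{Illustration}\label{sec:illustration}

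For $\Delta(K)=0.1$, Theorem~\ref{thm:known} guarantees global convergence up to $\omega\approx1.9512$, and Theorem~\ref{thm:conv} up to $\omega\approx1.9996$. For a Gibbs kernel with a fixed cost and regularization $\varepsilon$, the quantity $\Delta(K)$ is proportional to $1/\varepsilon$. The regularization that certifies a given $\omega$ near two thus drops from order $(2-\omega)^{-1}$ to order $(2-\omega)^{-1/4}$.

Our first example shows that the relation between $K$ and $K^\tr$ is needed for this gain. Take uniform marginals and
\[
H_\Lambda=\begin{pmatrix}1+\Lambda&1-\Lambda\\1-\Lambda&1+\Lambda\end{pmatrix}.
\]
Use $H_\Lambda$ in the first half step of~\eqref{eq:method}, and $H_\Lambda$ with its rows exchanged in the second. Both matrices have Birkhoff ratio $\Lambda$. The eigenvalues $\zeta$ of the linearization at the constant vectors satisfy
\[
(\zeta+\omega-1)^2+\omega^2\Lambda^2\zeta=0 .
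\]
This is the classical SOR relation for imaginary Jacobi eigenvalues~\cite{Young}. For $2/(1+\Lambda)<\omega<2$ the left side is negative at $\zeta=-1$, so there is an eigenvalue below $-1$. The range of~\cite{LRSU} is therefore exact for pairs of unrelated kernels.

The second example is a problem for which a parameter close to two is the natural choice. Let $\vartheta$ be the second singular value of $\diag(a^{-1/2})P_*\diag(b^{-1/2})$, where $P_*$ is the scaling of $K$ with marginals $a$ and $b$. Then $\vartheta\le\Lambda(K)$, and the locally optimal parameter is $\omega^{\rm opt}=2/(1+\sqrt{1-\vartheta^2})$; see~\cite{LRSU}. Take $K$ from Theorem~\ref{thm:cycle} and consider
\[
\widetilde K=H_{\sqrt{1-\gamma^2}}\otimes K
\]
with uniform marginals. This kernel describes two weakly coupled clusters, each of them close to rank one. The solution is the tensor product of the two solutions, and singular values multiply. For small $\gamma$ the new problem therefore has $\vartheta=\sqrt{1-\gamma^2}$ and $\omega^{\rm opt}=2/(1+\gamma)$. The vectors $(\ones\otimes u_\ell,\ones\otimes v_\ell)$ form a periodic orbit at exactly this parameter. So a Birkhoff ratio of order $(1-\vartheta^2)^{1/8}$ within the clusters can already prevent global convergence at $\omega^{\rm opt}$.

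We leave open whether the exponent four remains optimal when convergence is required only from almost every starting point.

\end{document}
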